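# Replacing finite-alphabet observations in communication-constrained inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the rows of a linear system have independent entries from a fixed nonconstant law with finite support. Replacing the rows that selected a message of entropy at most $H$ by fresh rows can then add $cH/\log d$ to the conditional information about a uniform spherical signal, for $Cd\log d\le H\le d^2$. The Gaussian cost in the same experiment is $O(d)$. We show that precision nevertheless costs rounds of communication. Suppose $n$ parties each hold $\lfloor\gamma d\rfloor$ exact equations, for a small constant $\gamma$, and broadcast at most $cd^2/\log d$ bits in total. Estimating a uniform point of the unit cube to Euclidean error $\epsilon\sqrt d$, with $\epsilon\le 1/10$ and constant success probability, then takes $\Omega(\log(1/\epsilon)/\log(2n))$ rounds. For sign rows and $C\le n\le d$, gradient descent matches this round count, and one round suffices with $O(d^2+d\log(1/\epsilon))$ bits.

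## 1 Introduction

An exact equation has infinitely many digits, but a learner with little memory makes only bounded progress per Gaussian equation. OpenAI [9] proves this by comparing two experiments. Let $S$ be uniform on $\mathbb S^{d-1}$, and put $m=\lfloor d/10\rfloor$ and $\ell=\lfloor d/2\rfloor$. A message $W$ depends on $S$ and on an independent $m$-row matrix $A$. Let $A'$ and $G$ be fresh matrices with $\ell-m$ and $\ell$ rows. For Gaussian entries and $H(W)\le d^2$, Theorem 4.1 of [9] states that

$$I(S;W\mid G,GS)-I(S;W\mid A,A',AS,A'S)\le Cd. \tag{1}$$

This paper asks how much of that theory survives when the coefficients can be written down exactly. Throughout, the entries are independent and take distinct real values $a_0,\dots,a_r$ with positive probabilities $p_0,\dots,p_r$, where $r\ge1$. Random signs, zero–one entries, and Gaussians quantized to finitely many levels are examples. Constants $c,C>0$ depend only on this law and may change between occurrences. The dimension $d$ is sufficiently large, and logarithms are natural unless marked.

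The comparison fails for every such law. For $Cd\log d\le H\le d^2$, Theorem 2.2 constructs a message with $H(W)\le H$ and

$$I(S;W\mid G,GS)-I(S;W\mid A,A',AS,A'S)\ge \frac{cH}{\log d}. \tag{2}$$

The left side never exceeds $H$. In this entropy range, therefore, no finite-alphabet version of (1) can improve on the trivial bound by more than a logarithm. The cause is an algorithm: given a few well-spaced digits of the signal, a learner can use each equation at many scales at once.

Our second result shows that parties with limited communication cannot obtain such a speedup on their own. It uses a different comparison, which keeps the rows and replaces their exact labels by noisy ones.

### Memory, rounds, and earlier methods

Sharan, Sidford, and Valiant proved an $\Omega(d\log\log(1/\epsilon))$ sample bound for slightly noisy Gaussian regression with subquadratic memory [12]. The order $d\log(1/\epsilon)$ for exact labels is proved in [9], and [10] allows any fixed multiple of $d^2$ bits of memory. These results use Gaussian rows, each read once. Dagan, Kur, and Shamir proved quadratic space bounds for related streaming problems [4].

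For distributed optimization, Arjevani and Shamir proved multi-round lower bounds under structural assumptions on the algorithm, and a one-round bound without them [1]. Vempala, Wang, and Woodruff [15] and Ghadiri et al. [7] bound the total number of bits needed for linear systems and regression on worst-case inputs. We know of no published round bound that grows with the precision for unrestricted protocols on random finite-alphabet systems.

Several ingredients are borrowed. The example runs a randomized Kaczmarz iteration [13] in separate layers of digits. Such layers also underlie Etkin and Ordentlich's constructions for channels with rational gains [5]. The Fourier estimates belong to the method of Halász [8] and Rudelson and Vershynin [11]. Averaging them over a random integer vector is in the spirit of Tikhomirov [14]. Testing a likelihood against high-entropy distributions comes from extractor-based memory bounds [6], and the factorization of a transcript likelihood is standard [2].

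### The blackboard model and the lower bound

**Definition 1.1 (Blackboard protocol).** Each party holds its own $m\times d$ matrix $A_i$ and the exact labels $A_iS$. The matrices and the signal are mutually independent. The board initially holds an advice string of fixed length, which is an arbitrary Borel function of $S$.

In round $t=1,\dots,R$, a prescribed set of $n_t\ge1$ parties simultaneously write nonempty messages of prescribed lengths. A message is a Borel function of the party's data, its private randomness, and the board before that round. A party may speak in any number of rounds. The messages have total length $B$ bits, and the output $\widehat S$ is a function of the final board. Independent shared randomness is allowed, and computation is unrestricted.

Take $S$ uniform on $[0,1)^d$ and $m=\lfloor\gamma d\rfloor$, for a small constant $\gamma$. If $B\le cd^2/\log d$ and the advice has at most $cd$ bits, Theorem 5.1 shows that

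$$\epsilon\le\frac18\prod_{t=1}^R(2n_t)^{-(r+3)}\quad\Longrightarrow\quad \mathbb P\{|\widehat S-S|\le\epsilon\sqrt d\}\le e^{-cd}. \tag{3}$$

There is no restriction on how small $\epsilon$ may be. Section 6 shows, for sign rows, that the round count has the right order and that the bit budget is within a factor $O(\log d)$ of optimal. It also gives a worst-signal bound on the sphere and a multi-pass streaming bound.

We do not remove the factor $\log d$, and we do not prove an average-case bound under the uniform spherical prior. The streaming bound has the full order $d\log(1/\epsilon)$ only when the memory $M$ satisfies $M\log(1/\epsilon)=O(d^2/\log d)$.

### How the arguments work

Section 2 gives the parallel iteration and deduces (2).

For the lower bound, we fix all binary digits of the signal outside a window of length $O(\log d)$. The exact equations then become bounded integer equations. Section 3 shows that a typical row smooths any sufficiently diffuse distribution on such a window. Section 4 deletes the few rows that do not, and compares exact and noisy likelihoods outside an exponentially small set of signals.

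Section 5 shows, one transcript bit at a time, that the true signal avoids these sets. Each party contributes a single factor to the likelihood, so its comparison cost is paid once however often it speaks.

## 2 A few digits let one row work at many scales

In this section $m=\lfloor d/10\rfloor$ and $\ell=\lfloor d/2\rfloor$. Reducing a scaled label modulo one removes the leading digits of the signal. If the next $O(\log d)$ digits are known, what remains is an exact equation for the later ones.

**Proposition 2.1 (Parallel iteration).** Let $1\le K\le d$ and $b\ge\log d$ be integers. There are states $U_0,\dots,U_R$, with $R\le Cb$, that have the following properties for $S\in[-1,1]^d$.

- $U_0$ is a function of $S$ with at most $e^{CKd\log d}$ values.
- $U_t$ is a function of $U_{t-1}$ and a fresh block of $m$ exact equations, and it has at most $e^{CKdb}$ values.
- With probability $1-O(d^{-3})$, an estimate computed from $U_R$ has error at most $2^{-Kb}$ in every coordinate.

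*Proof.* For $0\le k<K$, put $\alpha_k=2^{kb}/(a_1-a_0)$. Write

$$\alpha_ka_lS_i\equiv \beta_{kli}+\theta_{kli}\pmod 1,$$

where $\beta_{kli}\in[0,1)$ is a multiple of $1/(2d)$ and $0\le\theta_{kli}<1/(2d)$. Let $U_0$ consist of all the $\beta_{kli}$ and all the $\lfloor4S_i\rfloor$. Every later state retains $U_0$.

For a row with entries $x_i=a_{l(i)}$,

$$\alpha_k\langle x,S\rangle-\sum_i\beta_{k,l(i),i}\equiv\sum_i\theta_{k,l(i),i}\pmod1.$$

The sum on the right lies in $[0,1/2)$, so the label determines it. One equation thus supplies $\langle z(x),\theta_k\rangle$ for every $k$, where $z(x)_{li}=\mathbf 1\{x_i=a_l\}$.

Let $V$ be the space of arrays $v$ with $\sum_lv_{li}=0$ for every $i$, and put $p_*=\min_l p_l$. Pair the rows within each block. For a pair $x,x'$, the vector $z=z(x)-z(x')$ lies in $V$ and satisfies

$$|z|^2\le2d,\qquad \mathbb E\langle z,v\rangle^2\ge2p_*|v|^2\quad(v\in V).$$

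Starting from zero, update an estimate $v_k$ of the orthogonal projection $P_V\theta_k$ by

$$v_k\leftarrow v_k+(2d)^{-1}\langle z,\theta_k-v_k\rangle z.$$

An update never increases the error, and it multiplies the mean squared error by at most $1-p_*/d$.

After each update, round to a $\delta$-net of the radius-three ball of $V$, with $\delta=2^{-b}d^{-3}$. The net has at most $e^{Cdb}$ points. Over $O(db)$ updates the iterates stay in this ball, since $|\theta_k|\le1$ and the total rounding error is below one. By Minkowski's inequality, $Cdb$ updates leave root-mean-square error at most

$$e^{-3b}+2d\delta/p_*\le C2^{-b}d^{-2}.$$

Hence all $K$ errors are at most $2^{-b}/8$ with probability $1-O(d^{-3})$.

The projection $P_V$ preserves $\theta_{k1i}-\theta_{k0i}$. On this event we therefore know $2^{kb}S_i$ modulo one to within $2^{-b}/4$. If $2^{kb}S_i$ is already known to within $1/4$, this determines $2^{(k+1)b}S_i$ to within $1/4$. The initial state starts this induction at $k=0$. ∎

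With $b$ a large multiple of $\log d$, advice amounting to a small fraction of the answer reduces the number of blocks to $O(\log d)$, independently of $K$. Some block must then gain a large amount of information.

**Theorem 2.2 (Failure of row replacement).** Let $S$ be uniform on $\mathbb S^{d-1}$, and let $Cd\log d\le H\le d^2$. There is a message $W$, jointly distributed with $(S,A)$ and taking at most $e^H$ values, for which (2) holds.

*Proof.* Apply Proposition 2.1 with $b=\lceil C_1\log d\rceil$, where $C_1$ is large. Put $\Phi(U)=I(S;U\mid G,GS)$, with $G$ independent of $(S,U)$.

We bound $\Phi(U_R)$ by the residual-sphere argument of [9, Lemma 8.3]. Given $(G,GS)$, the signal is uniform on a sphere of dimension at least $d/2-1$. Its radius $\rho$ satisfies $\mathbb E(1-\rho^2)\le1/2$, so $\mathbb P\{\rho<1/4\}\le8/15$. Put $\epsilon=2^{-Kb}\sqrt d$. The event

$$\{\rho\ge1/4,\ |\widehat S-S|\le\epsilon\}$$

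has probability at least $2/5$.

A ball of radius $t$ has mass at most $(2t)^k$ on the unit $k$-sphere [9, Lemma 2.1]. If $S$ and $U_R$ are made conditionally independent given $(G,GS)$, the same event therefore has probability at most $(8\epsilon)^{d/2-1}$. Data processing gives

$$\Phi(U_R)\ge\frac25\Big(\frac d2-1\Big)\log\frac1{8\epsilon}-\log2\ge \frac{Kbd}{10}.$$

On the other hand, $\Phi(U_0)\le CKd\log d\le Kbd/20$ when $C_1$ is large. Since $R\le Cb$, some $t$ has $\Phi(U_t)-\Phi(U_{t-1})\ge cKd$.

Let $A$ be the matrix of that block, and set $W=U_t$. Given $(A,AS)$, the message is a function of $U_{t-1}$. Also $(A,A')$ is independent of $(S,U_{t-1})$. Thus

$$I(S;W\mid A,A',AS,A'S)\le\Phi(U_{t-1}).$$

The message has at most $e^{C_2Kd\log d}$ values. Taking $K=\lfloor H/(C_2d\log d)\rfloor$ proves (2). ∎

## 3 Partial sums of a diffuse integer vector

We turn to the lower bound. Write $[N]=\{0,\dots,N-1\}$ and $e(t)=e^{2\pi it}$. In this section and the next,

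$$d\le N\le d^{4r+9},\qquad \sigma=N\sqrt d.$$

For a row $x$ and an integer vector $u$, define

$$\Sigma(u)=\sum_iu_i,\qquad Y(x,u)=\Big(\sum_{i:\,x_i=a_l}u_i\Big)_{l=1}^r\in\mathbb Z^r.$$

These integers determine the label, even for an irrational alphabet:

$$\langle x,u\rangle=a_0\Sigma(u)+\sum_{l=1}^r(a_l-a_0)Y_l(x,u). \tag{4}$$

For a matrix, $Y(A,u)$ lists the vectors $Y(x,u)$ over its rows.

Let $D(v)$ be the squared Euclidean distance from $v$ to the integer lattice. For a real $t$, let $\|t\|$ be its distance to $\mathbb Z$. Expanding $|p_0+\sum_l p_le(t_l)|^2$ and using $1-\cos2\pi t\ge8\|t\|^2$ gives a constant $0<c_0\le1$ with

$$\big|\mathbb E_x\,e(\tau\cdot Y(x,h))\big|\le\exp\Big(-c_0\sum_{l=1}^rD(\tau_lh)\Big). \tag{5}$$

### 3.1 One row gives a smooth distribution

Fix $d/2\le d'\le d$. A probability measure on $[N]^d$ is *diffuse* if its marginal on the first $d'$ coordinates is at most $e^{d/20}N^{-d'}$ at every point. The constants in this subsection do not depend on $d'$.

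**Lemma 3.1 (Spreading modulo one).** Let $\nu\le e^{d/20}N^{-d'}$ be a probability measure on $[N]^{d'}$. For $0<|\alpha|\le1/2$, put $q=\lceil(N\alpha)^{-2}\rceil$. Let $h=\sum_{k=1}^q(u_k-u_k')$, where all $2q$ points are independent with law $\nu$. Then

$$\mathbb E e^{-c_0D(\alpha h)}\le e^{-cd}.$$

*Proof.* Take $\alpha>0$. By Jensen's inequality, it suffices to prove the bound with any larger absolute constant in place of $c_0$.

Suppose $\alpha\ge1/N$, so that $q=1$. We have $e^{-\pi^2\|t\|^2}\le\frac34+\frac14\cos2\pi t$. Over any $N$ consecutive multiples of $\alpha$, the right side has average at most $\frac34+\frac1{8N\alpha}\le\frac78$. Conditioning on $u_1'$ gives

$$\mathbb Ee^{-\pi^2D(\alpha h)}\le e^{d'/10}(7/8)^{d'}\le e^{-d'/30}.$$

Now suppose $\alpha<1/N$, so that $1\le q\alpha^2N^2\le2$. Add an independent uniform point of $[0,1)^{d'}$ to each of the $2q$ points. Write $F$ for their new density and $\tilde h$ for the new sum. For $\Lambda\ge1$, Poisson summation gives

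$$\mathbb Ee^{-\pi\Lambda^2D(\alpha\tilde h)}\le\Lambda^{-d'}\sum_{k\in\mathbb Z^{d'}}|\widehat F(\alpha k)|^{2q}. \tag{6}$$

Put $F_1(v)=F(v)e^{2\pi^2\alpha^2|v|^2}$. For a standard Gaussian vector $g$, we have $\widehat F(\xi)=\mathbb E\widehat{F_1}(\xi+\alpha g)$. The integer translates of the one-dimensional Gaussian density sum to less than two. Jensen's inequality therefore bounds the sum in (6) by $(2/\alpha)^{d'}\int|\widehat{F_1}|^{2q}$.

Beckner's inequality [3] states that

$$\|\widehat f\|_{s'}\le\big(s^{1/s}/s'^{\,1/s'}\big)^{d'/2}\|f\|_s$$

on $\mathbb R^{d'}$, for $1<s\le2$ and conjugate exponent $s'$. With $s'=2q$, and since $|v|^2\le N^2d'$ on the support of $F$, it yields

$$\int|\widehat{F_1}|^{2q}\le\Big(\frac e{2q}\Big)^{d'/2}\|F_1\|_\infty\|F_1\|_1^{2q-1}\le\Big(\frac e{2q}\Big)^{d'/2}e^{8\pi^2d'+d'/10}N^{-d'}.$$

Thus (6) is at most $(C/\Lambda)^{d'}$. Fix an absolute $\Lambda$ that makes this at most $e^{-2d'}$.

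Finally, $\tilde h-h$ is centered and independent of $h$. Hence

$$\mathbb E[D(\alpha\tilde h)\mid h]\le D(\alpha h)+\alpha^2qd'/6\le D(\alpha h)+d'/N^2.$$

By Jensen's inequality, returning from $\tilde h$ to $h$ costs at most $e^{\pi\Lambda^2d'/N^2}\le e^{d'}$. ∎

**Lemma 3.2 (Smoothness for one row).** Let $\nu$ be diffuse, and let $\nu_x$ be the law of $Y(x,u)$ for $u\sim\nu$. Outside a set of rows of probability at most $e^{-c_1d}$,

$$|\nu_x(y)-\nu_x(y')|\le C|y-y'|\,\sigma^{-r-1}\qquad(y,y'\in\mathbb Z^r). \tag{7}$$

*Proof.* For nonzero $\tau\in[-\frac12,\frac12]^r$, let $\alpha$ be a coordinate of largest modulus, and take $q$ from Lemma 3.1. Expanding the moment and applying (5) and that lemma gives

$$\mathbb E_x|\widehat{\nu_x}(\tau)|^{2q}\le e^{-cd}.$$

Thus $|\widehat{\nu_x}(\tau)|\le e^{-cd/(4q)}$ except with probability $e^{-cd/2}$. By Fubini's theorem and Markov's inequality, the set of $\tau$ where this bound fails has measure at most $e^{-cd/4}$, except with probability $e^{-cd/4}$.

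Since $d/q\ge\frac12\min\{d,\sigma^2\alpha^2\}$ and $\sigma$ is polynomial in $d$, the remaining rows satisfy

$$\int|\tau|\,|\widehat{\nu_x}(\tau)|\,d\tau\le C\sigma^{-r-1}.$$

Fourier inversion proves (7). ∎

### 3.2 A small set of coordinates absorbs a block

Conditioning on $m$ exact equations can cost order $m\log d$ in entropy. This is too much for Lemma 3.2 when $m$ is proportional to $d$. The next lemma lets us charge that cost to the last few coordinates.

**Lemma 3.3 (Flat blocks).** There is $0<\theta<1/2$ with the following property. Put $d''=\lfloor\theta d\rfloor$ and $d'=d-d''$, and let $v$ be uniform on $\{0\}^{d'}\times[N]^{d''}$. For sufficiently small $\gamma$ and $m=\lfloor\gamma d\rfloor$, an $m$-row matrix $A$ satisfies

$$\mathbb P_v\{Y(A_I,v)=y\}\le e^{d/100}\sigma^{-r|I|} \tag{8}$$

for every set of rows $I$ and every $y$, with probability at least $1-e^{-d''}$.

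*Proof.* Write $n=d''$ in this proof. For large $d$ we have $n\le N\le n^{4r+10}$, so the constants below do not depend on $\theta$.

Let $h$ be the difference of two independent uniform points of $[2N]^n$, placed in the last $n$ coordinates. Its law gives each point of $[N]^n$ mass at least $(4N)^{-n}$. By Cauchy–Schwarz, the left side of (8) is at most $4^n\mathbb P_h\{Y(A_I,h)=0\}$. Fourier inversion and (5) bound the mean of this quantity over $A$ by

$$4^n\,\mathbb E\,\Theta(h)^{r|I|},\qquad \Theta(h)=\int_0^1e^{-c_0D(\alpha h)}\,d\alpha.$$

We claim that

$$\mathbb E\,\Theta(h)^s\le C^n(N\sqrt n)^{-s}\qquad(0\le s\le cn). \tag{9}$$

Let $b(\alpha)$ be the least positive integer $b$ with $\|b\alpha\|\le1/N$. By Dirichlet's theorem, $b(\alpha)\le N$. By minimality, $\alpha$ lies within $1/(b(\alpha)N)$ of a reduced fraction with denominator $b(\alpha)$. Let $b_*$ be the maximum of $b(\alpha)$ over the set where $D(\alpha h)\le\sqrt n$. This set is covered by $Cb_*^2$ closed intervals of length $1/(4N)$.

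On one such interval, let $\alpha'$ minimize $D(\alpha h)$. Since $|h_i|<2N$,

$$|\alpha-\alpha'|\,|h|=\sqrt{D((\alpha-\alpha')h)}\le2\sqrt{D(\alpha h)}.$$

The interval therefore contributes at most $C/(1+|h|)$ to $\Theta(h)$. The uncovered part contributes at most $e^{-c_0\sqrt n}$. As $|h|$ is polynomial in $n$, we obtain

$$\Theta(h)\le Cb_*^2/(1+|h|). \tag{10}$$

We next bound the tail of $b_*$. If $b(\alpha)=b$, then modulo one any $b$ consecutive multiples of $\alpha$ lie within $1/b$ of $b$ equally spaced points, one each. At most $2\lambda b+3$ of them lie within $\lambda$ of an integer. Consequently

$$\mathbb P\{\|\alpha h_i\|\le\lambda\}\le8(\lambda+1/b).$$

Choose a $1/(Nn)$-net of at most $Nn$ points inside $\{\alpha:b(\alpha)\ge b\}$. If $b_*\ge b$, some net point has $D(\alpha h)\le4\sqrt n$. At that point, at least half the coordinates satisfy $\|\alpha h_i\|\le3n^{-1/4}$. Independence of the coordinates gives

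$$\mathbb P\{b_*\ge b\}\le Nn\,2^n(24n^{-1/4}+8/b)^{n/2}\le C^nb^{-cn}\qquad(1\le b\le N).$$

The variable $Z=N\sqrt n/(1+|h|)$ is at most $N^{3/2}$. Counting lattice points in a ball gives

$$\mathbb P\{Z\ge z\}\le\big(C(1/z+1/N)\big)^n\le C^nz^{-2n/3}\qquad(1\le z\le N^{3/2}).$$

Hence $\mathbb Eb_*^{4s}$ and $\mathbb EZ^{2s}$ are at most $C^n$ for $s\le cn$. Cauchy–Schwarz and (10) prove (9).

Markov's inequality and a union bound over $I$ now give the bound $C^n(N\sqrt n)^{-r|I|}$ for all $I$, with probability at least $1-e^{-n}$. Choose $\theta$ so that $C^n\le e^{d/200}$. Then choose $\gamma$ so that $rm\le cn$ and $(d/n)^{rm/2}\le e^{d/200}$. ∎

From now on, $d'$ and $m$ are as in this lemma. Constants written $C$ in Sections 4 and 5 do not depend on $\gamma$, which we may decrease further.

## 4 Deleting a few rows makes exact labels replaceable

We first define the noise. Fix $d^{-3}\le\eta\le1/2$ and a value $\Sigma$ of the coordinate sum. Put

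$$\rho=\eta^{r+1}\sigma,\qquad \zeta(y)=|y-\Sigma\cdot(p_1,\dots,p_r)|/\sigma.$$

On $\mathbb Z^r$, define probability measures

$$\xi(k)\propto e^{-|k|_1/\rho},\qquad \omega(y)\propto(1+\zeta(y)^2)^{-r}.$$

The normalizing sum for $\omega$ has order $\sigma^r$. The noise kernels for one row and for a block are

$$Q(y\mid z)=(1-\eta)\xi(y-z)+\eta\,\omega(y),$$

$$\mathbf Q(y\mid z)=(1-\eta)\prod_{t=1}^mQ(y_t\mid z_t)+\eta\prod_{t=1}^m\omega(y_t).$$

The mean of $|k|_1$ under $\xi$ is at most $r\rho$. Thus (7) implies

$$\nu_x(y)\le(\xi*\nu_x)(y)+C\big(\eta(1+\zeta(y)^2)\big)^r\,\eta\,\omega(y),$$

and hence

$$\nu_x(y)\le e^{C\eta(1+\zeta(y)^2)}\,(Q\nu_x)(y). \tag{11}$$

Call $(A,y)$ *typical* if $A$ satisfies (8) and $\sum_t\zeta(y_t)^2\le C_3m$. For every $u\in[N]^d$, each coordinate of $Y(x,u)$ has mean $p_l\Sigma(u)$ and sub-Gaussian fluctuations of size $O(\sigma)$. With $\Sigma=\Sigma(u)$ and a suitable $C_3$, the pair $(A,Y(A,u))$ is therefore typical except with probability $e^{-d''}+e^{-m}$.

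For any function $\phi(A,y,\Sigma)$ with values in $[0,1]$, define its typical exact likelihood and its noisy likelihood by

$$f^\circ(u)=\mathbb E_A\big[\phi(A,Y(A,u),\Sigma(u))\,\mathbf 1\{(A,Y(A,u))\text{ is typical}\}\big],$$

$$\tilde f(u)=\mathbb E_A\sum_y\phi(A,y,\Sigma(u))\,\mathbf Q(y\mid Y(A,u)).$$

**Theorem 4.1 (Label replacement).** Put $\beta=C_4(\log d)/d$, for a suitable constant $C_4$. For every $\phi$, all but an $e^{-d/110}$ fraction of the points $u\in[N]^d$ satisfy

$$f^\circ(u)^{1+\beta}\le e^{C\eta m}\tilde f(u). \tag{12}$$

The exponent $\beta$ has a simple meaning. Naming one row exactly costs order $d$ in log likelihood, and it changes the comparison by only a power of $d$.

*Proof.* Put $\delta_b=e^{-c_1(b+1)d/2}$ for $0\le b<m$, and $\delta_m=0$. For fixed $\Sigma$ and $b$, let $E$ be the set of points with $\Sigma(u)=\Sigma$ and

$$f^\circ(u)>e^{C\eta m}d^{Cb}\tilde f(u)+\delta_b, \tag{13}$$

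where $C$ is large. We show that $|E|<e^{-d/100}N^d$. Suppose otherwise. Let $\lambda$ be uniform on $E$, and let $\lambda_A$ be its image under $Y(A,\cdot)$.

**Selecting the rows to delete.** Fix $(A,y)$, with rows $x_1,\dots,x_m$. For a set of indices $I$ and $t\in I$, define the finite measure

$$\nu_{I,t}(v)=\lambda(v)\prod_{i\in I,\ i<t}Q(y_i\mid Y(x_i,v))\prod_{i\in I,\ i>t}\mathbf 1\{Y(x_i,v)=y_i\}.$$

It involves neither $x_t$ nor $y_t$. Call $t$ *bad in $I$* if this measure is nonzero, its normalization is diffuse, and $x_t$ violates (7) for that normalization. Starting with all indices, repeatedly delete the least bad index until none remains.

Fix $u$ and take $y=Y(A,u)$. Given the other rows in $I$, an index is bad with probability at most $e^{-c_1d}$. For a prescribed sequence $t_1,\dots,t_{b+1}$, the later badness events do not involve the rows already deleted. Integrating over $x_{t_1}$, then over $x_{t_2}$, and so on bounds their joint probability by $e^{-c_1(b+1)d}$. Summing over sequences gives

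$$\mathbb P\{\text{more than }b\text{ deletions}\}\le\delta_b. \tag{14}$$

**Adding noise to the remaining labels.** Suppose $(A,y)$ is typical and has at most $b$ deletions, and let $I$ be the final set. We claim that

$$\lambda_A(y)\le e^{C\eta m}d^{Cb}\,(\mathbf Q\lambda_A)(y). \tag{15}$$

Expand each factor $Q$ in $\nu_{I,t}$ as a convex combination of shifted exact constraints and the factor $\omega(y_i)\le C\sigma^{-r}$. Summing over the last $d''$ coordinates with (8) bounds the marginal of $\nu_{I,t}$ by

$$e^{2d/100}C^mN^{-d'}\sigma^{-r(|I|-1)}.$$

Choose $\gamma$ so that $C^m\le e^{d/100}$. The normalization of $\nu_{I,t}$ is then diffuse whenever its total mass is at least

$$e^{-d/100}\sigma^{-r(|I|-1)}. \tag{16}$$

Start with the $\lambda$-probability of the exact constraints indexed by $I$, which is at least $\lambda_A(y)$. Replace these constraints by factors $Q$, in increasing order. As long as $\nu_{I,t}$ has mass at least (16), the row $x_t$ satisfies (7), because $t$ is not bad. Inequality (11) therefore applies to that replacement. By typicality, the product of all the losses is at most $e^{C\eta m}$.

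If every replacement succeeds, insert the factors $Q$ for the deleted rows. Each is at least $\eta\omega(y_i)\ge d^{-C}$, so the first term of $\mathbf Q$ gives (15).

Otherwise, stop at the first measure whose mass is below (16). The current quantity is at most that mass. Typicality gives $\prod_t\omega(y_t)\ge e^{-Cm}\sigma^{-rm}$. For small $\gamma$, the quantity (16) is thus at most $\sigma^{rb}\eta\prod_t\omega(y_t)$, and the second term of $\mathbf Q$ gives (15).

**Choosing the number of deletions.** Multiply (15) by $\phi$, sum over the $y$ to which it applies, and average over $A$. Together with (14), this gives

$$\mathbb E_\lambda f^\circ\le e^{C\eta m}d^{Cb}\,\mathbb E_\lambda\tilde f+\delta_b,$$

which contradicts (13).

There are polynomially many pairs $(\Sigma,b)$, so the union of the sets $E$ has density at most $e^{-d/110}$. Take $u$ outside this union with $f^\circ(u)>0$, and choose the least $b$ with $\delta_b\le\eta f^\circ(u)$. If $b\ge1$, minimality gives

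$$c_1bd/2<\log(1/f^\circ(u))+3\log d.$$

In every case $b\le4\log(1/f^\circ(u))/(c_1d)$. The failure of (13) at $u$ now gives (12). ∎

## 5 From label replacement to round lower bounds

Theorem 4.1 makes no assumption about a posterior. To apply it, we must show that the protocol cannot place its exceptional sets over the true signal.

**Theorem 5.1 (Round lower bound).** There are $\gamma,c>0$, depending only on the entry law, such that the following holds for large $d$. Let $S$ be uniform on $[0,1)^d$. Consider a protocol in Definition 1.1 with $m=\lfloor\gamma d\rfloor$, with $B\le cd^2/\log d$, and with $a\le cd$ bits of advice. Then (3) holds.

*Proof.* Fix the shared randomness.

### Windows and likelihood factors

Put $w=\lceil2(r+2)\log_2d\rceil$, and define

$$j_1=0,\qquad j_{t+1}=j_t+\lceil(r+2)\log_2(2n_t)\rceil,\qquad J=j_{R+1}.$$

Then $J\le(r+3)\sum_t\log_2(2n_t)\le(r+3)B$, and the hypothesis in (3) gives $\epsilon2^J\le1/8$. *Window $j$* consists of binary digits $j+1,\dots,j+w$ of every coordinate.

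A *view in round $t$* consists of the advice, all earlier rounds, and an initial segment of one message of round $t$. The segment may be empty. The final board is a view in round $R+1$. Number the message bits by round, and within a round by party. Let $V_k$ be the view ending with bit $k$, and let $t(k)$ be its round.

Let $f_k(v,s)$ be the probability, for signal $s$, that the writer of bit $k$ produces all its bits in the view $v$ when shown the earlier rounds of $v$. Given the signal, the parties' inputs are independent. Thus, for any view $V$,

$$\mathbb P\{V=v\mid S=s\}=\mathbf 1\{v\text{ has the advice of }s\}\prod_kf_k(v,s), \tag{17}$$

where $k$ ranges over the last bits written in $V$ by the different parties.

For $j_{t(k)}\le j\le J$, put

$$g=\min\{w,\ j-j_{t(k)}\},\qquad N=2^{g+w},\qquad \eta_{kj}=2^{-g/(r+2)-1}.$$

These values lie in the ranges of Sections 3 and 4. Write $s=s^{\rm out}+2^{-j-w}u$, where $u\in[N]^d$ holds digits $j-g+1,\dots,j+w$.

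For fixed $v$ and $s^{\rm out}$, identity (4) expresses the party's writing probability as a function $\phi(A,Y(A,u),\Sigma(u))$. The same identity turns any noisy list $y$ into labels that the party can be given. Section 4 therefore defines $f^\circ_{kj}(v,s)$ and $\tilde f_{kj}(v,s)$.

Let $\mathcal G_{kj}$ be the event

$$f_k(V_k,S)^{1+\beta}\le e^{C_5\eta_{kj}m}\,\tilde f_{kj}(V_k,S), \tag{18}$$

where $C_5$ exceeds the constant in (12) by four.

### The signal avoids thin sets

Call a set of pairs $(v,s)$ *$j$-thin* if, for every $v$ and every setting of the digits outside window $j$, it contains at most an $e^{-d/230}$ fraction of the settings of that window.

Let $V$ be a view in round $t$, let $j_t\le j\le J$, and let $E$ be $j$-thin. Let $\mathcal G$ be the intersection of the events $\mathcal G_{kj}$ over the bits $k$ of $V$. We claim that

$$\mathbb P\big(\{(V,S)\in E\}\cap\mathcal G\big)\le2e^{-d/1000}. \tag{19}$$

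First we sum the noise levels of the factors in (17). A party whose last bit is in round $t'<t$ has

$$\eta_{kj}\le2^{-(j_t-j_{t'})/(r+2)}+d^{-2}\le n_{t'}^{-1}2^{-(t-t')}+d^{-2}.$$

At most one factor belongs to round $t$, and there are at most $B\le d^2$ factors. Hence $\sum_k\eta_{kj}\le3$.

Except with probability $e^{-d}$, the likelihood (17) of the realized view is at least $e^{-(B+a+d)}$. When this bound and $\mathcal G$ both hold, multiplying the inequalities (18) gives

$$\prod_kf_k\le e^{\beta(B+a+d)+Cm}\prod_k\tilde f_{kj}.$$

Now $2^{-a}\prod_k\tilde f_{kj}$ is itself a conditional law for the view. It describes the experiment $\widetilde{\mathbb P}$ in which the advice is uniform and each party receives its noisy labels. The left side of (19) is therefore at most

$$e^{-d}+e^{a+\beta(B+a+d)+Cm}\,\widetilde{\mathbb P}(E). \tag{20}$$

To bound $\widetilde{\mathbb P}(E)$, choose one representative $s^*$ among the signals that have the same coordinate sum as $s$ and the same digits outside window $j$. Let $\mathbb P^*$ be the experiment in which $S$ is still uniform but the noisy inputs are generated from $S^*$.

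For a given party, the two signals have the same $s^{\rm out}$ and the same $\Sigma$. The likelihood ratio of its input is at most

$$\exp\Big(\rho^{-1}\sum_{i=1}^m|Y(x_i,u-u^*)|_1\Big).$$

The vector $u-u^*$ has sum zero, and its entries are bounded by $2^w$ in absolute value. Each coordinate of $Y(x_i,u-u^*)/\rho$ is thus centered and sub-Gaussian, with scale at most

$$C2^{-g}\eta_{kj}^{-r-1}\le C\eta_{kj}.$$

The likelihood ratio has second moment at most $e^{C\eta_{kj}m}$. Independence of the parties and Cauchy–Schwarz give

$$\widetilde{\mathbb P}(E)\le e^{Cm}\,\mathbb P^*(E)^{1/2}.$$

Under $\mathbb P^*$, the view depends on window $j$ only through its coordinate sum, which has at most $2^wd$ values. Thinness gives $\mathbb P^*(E)\le2^wd\,e^{-d/230}$. The second term of (20) is consequently at most

$$\exp\big(a+\beta(B+a+d)+Cm-d/470\big).$$

Choose $\gamma$ so that $Cm\le d/2000$, and then $c$ so that $a+\beta(B+a+d)\le d/2000$. This proves (19).

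### Adding one bit

We bound the probability that $\mathcal G_{kj}$ fails while all the events for earlier bits hold.

The ratio $f^\circ_{kj}/f_k$ is the conditional probability, given $(V_k,S)$, that the writer's data are typical. By Markov's inequality it is at least $1-\eta_{kj}$, except with probability $e^{-cd}$. Apart from this exception, failure of (18) puts $u$ in the exceptional set of Theorem 4.1.

Fix $v$ and $s^{\rm out}$, and split $u$ into its upper $g$ digits and its lower $w$ digits. Call an upper part *heavy* if more than an $e^{-d/220}$ fraction of its completions are exceptional. Since the exceptional set has density at most $e^{-d/110}$, at most an $e^{-d/220}$ fraction of the upper parts are heavy.

The exceptional points whose upper part is not heavy form a $j$-thin set. The points with a heavy upper part form a $(j-g)$-thin set, because window $j-g$ contains the upper digits and is contained in the digits of $u$. Both sets remain thin after taking the union over the two values of bit $k$. They then depend only on the view preceding that bit.

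Since $j-g\ge j_{t(k)}$, inequality (19) applies to both sets. There are polynomially many pairs $(k,j)$. A union bound over the first failure shows that all the events $\mathcal G_{kj}$ hold with probability at least $1-e^{-cd}$.

### An accurate output defines a thin set

Fix the final board and the digits outside window $J$. The possible signals lie in a translate of $2^{-J-w}\mathbb Z^d$. A volume comparison bounds the fraction of them within $\epsilon\sqrt d$ of the output by

$$\big(\sqrt{2\pi e}\,(\epsilon2^J+2^{-w-1})\big)^d\le0.6^d.$$

The success set is therefore $J$-thin. Applying (19) to the final board, and decreasing $c$ if necessary, completes the proof. ∎

The proof used only that the first $J+w$ digits are uniform and independent of the later ones. It therefore also applies to the uniform prior on the grid $2^{-J-w}[2^{J+w}]^d$.

## 6 Sharpness, unit signals, and multiple passes

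We first compare Theorem 5.1 with two standard protocols.

**Corollary 6.1 (Round complexity for sign rows).** Let $n$ parties each hold $m=\lfloor\gamma d\rfloor$ uniform sign rows, where $C\le n\le d$. Let $S$ be uniform on the cube, let $0<\epsilon\le1/10$, and require $|\widehat S-S|\le\epsilon\sqrt d$ with probability $2/3$, without advice.

1. With at most $cd^2/\log d$ bits, $\Omega(1+\log(1/\epsilon)/\log n)$ rounds are necessary.
2. With $O(nd\log(n/\epsilon))$ bits, $O(1+\log(1/\epsilon)/\log n)$ rounds suffice.
3. With $O(d^2+d\log(1/\epsilon))$ bits, one round suffices.

The first two statements determine the round complexity under the same bit budget whenever $n\log(n/\epsilon)$ is at most a small multiple of $d/\log d$.

*Proof.* The first statement follows from (3), since $\log(1/(8\epsilon))\ge0.09\log(1/\epsilon)$.

For the upper bounds we use the following covariance estimate [16, Theorem 4.6.1]. A $k\times d$ sign matrix satisfies

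$$\|A^{\mathsf T}A/k-I\|\le C\big(\sqrt{d/k}+d/k\big)$$

with probability at least $1-2e^{-d}$. Apply it to each party's matrix and to the full stack.

Suppose the current estimate has error at most $\Delta$, starting from $\Delta=\sqrt d$. Each party sends $A_i^{\mathsf T}A_i(S-\widehat S)/m$ to within $\Delta/n$. This vector has norm $O(\Delta)$, so $O(d\log n)$ bits suffice. Adding the average of these vectors to $\widehat S$ leaves error at most $C\Delta/\sqrt n\le n^{-1/4}\Delta$. Iteration proves the second statement.

For the third, a sufficiently large constant number of parties publish their rows exactly and their labels to $O(\log(d/\epsilon))$ bits. The published matrix is well conditioned by the same estimate, so least squares attains the required accuracy. ∎

The allowance for advice in Theorem 5.1 transfers the bound to the angular loss used in [9].

**Corollary 6.2 (Worst-signal bound on the sphere).** For any of our entry laws, consider a protocol without advice that has $m=\lfloor\gamma d\rfloor$ and $B\le cd^2/\log d$. Suppose that, for every unit signal, its unit-vector output has angular error at most $\epsilon\le1/10$ with probability $2/3$. Then

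$$(r+3)\sum_{t=1}^R\log(2n_t)>\log\frac1{8\epsilon}.$$

*Proof.* For each shared seed there are at most $2^B$ outputs. Each succeeds on spherical measure at most $\epsilon^{d-1}$ [9, Lemma 2.1]. Hence $\log(1/\epsilon)=O(d/\log d)$. If the conclusion fails, then $\epsilon2^J\le1/8$, so $J=o(d)$.

Draw $S$ from the grid prior described after Theorem 5.1, and supply $|S|^2$ as advice. This takes $O(J+w)=o(d)$ bits. The parties divide their labels by $|S|$, run the given protocol, and multiply its output by $|S|$. If $S=0$, they output zero. The error is at most $\epsilon\sqrt d$ with probability $2/3$, contradicting Theorem 5.1. ∎

**Corollary 6.3 (Multiple passes).** For any of our entry laws, consider a learner that makes $P$ passes in a fixed order over $T\ge d$ exact equations and retains $M\ge d$ bits between equations. Suppose that, for every unit signal, the output computed from its final state has angular error at most $\epsilon\le1/10$ with probability $2/3$. Then

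$$PT\ge c\,\min\Big\{d\log\frac1\epsilon,\ \frac{d^3}{M\log d}\Big\}.$$

*Proof.* Give each consecutive block of at most $m$ equations to one party. The parties simulate the learner by writing its state at each block boundary. This protocol has $R=P\lceil T/m\rceil\le CPT/d$ rounds, one speaker per round, and $RM$ bits. Either $RM>cd^2/\log d$, or Corollary 6.2 gives $R\ge c\log(1/\epsilon)$. ∎

## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* 68, 2004.

[3] W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics* 102, 1975.

[4] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

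[5] R. Etkin and E. Ordentlich. The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients. *IEEE Transactions on Information Theory* 55, 2009.

[6] S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

[7] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024. arXiv:2403.19146.

[8] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8, 1977.

[9] OpenAI. Replacing Gaussian observations in memory-constrained inference. Preprint, github.com/openai/math, 2026.

[10] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[11] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics* 218, 2008.

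[12] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[13] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications* 15, 2009.

[14] K. Tikhomirov. Singularity of random Bernoulli matrices. *Annals of Mathematics* 191, 2020.

[15] S. Vempala, R. Wang, and D. Woodruff. The communication complexity of optimization. *SODA*, 2020. arXiv:1906.05832.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
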